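# Learning LWF Chain Graphs: the Price of Order Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint-based learner is order independent if reordering the variables never changes its output, even when some tests err. The PC-like algorithm for LWF chain graphs can be given an order independent skeleton without changing its worst-case number of tests. We ask whether every algorithm can be repaired so cheaply, and show that it cannot. There are chain graphs on $n$ vertices that a sound algorithm learns with $3n^2$ tests in every variable order, but on which every sound order independent algorithm needs at least $2^{\sqrt n/10}$ tests. A superpolynomial gap occurs already for directed acyclic graphs. Conversely, any sound algorithm can be made order independent so that a polynomial number of tests grows to at most $2^{O(n^{2/3}\log^{4/3}n)}$. The worst-case price of order independence is therefore a stretched exponential.

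## 1. Introduction

Probabilistic graphical models describe the conditional independences of a distribution by a graph. *LWF chain graphs* (CGs), due to Lauritzen and Wermuth (1989) and Frydenberg (1990), allow directed and undirected edges together. They include directed acyclic graphs (DAGs) and undirected graphs as special cases.

*Constraint-based* algorithms learn such a graph from conditional independence tests. For LWF CGs they include (1) the recovery algorithm of Studený (1997), (2) the decomposition method of Ma et al. (2008), (3) the inclusion optimal algorithm of Peña et al. (2014), (4) the PC-like algorithm PC4LWF of Javidian et al. (2020a), and (5) the Markov blanket method of Javidian et al. (2020b).

When tests err, the output of such an algorithm may depend on how the variables are listed. Colombo and Maathuis (2014) showed how to remove this dependence from the PC algorithm. Javidian et al. (2020a) carried their method over to LWF CGs. The resulting algorithm SPC4LWF has an order independent skeleton and, like PC4LWF, uses $O(n^{k+2})$ tests at maximum degree $k$. This suggests that order independence is a matter of careful implementation. We ask how many tests the requirement itself can cost.

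The number of tests needed for structure learning has been studied for DAGs (Mokhtarian et al., 2021; Zhang et al., 2024; Franquesa Monés et al., 2026) and for undirected graphs (Korhonen et al., 2024). For example, Franquesa Monés et al. give an upper bound of $n^{O(s)}$ and a lower bound of $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph. These lower bounds apply equally to order dependent and order independent algorithms. We know of no earlier separation between the two, and of no general conversion with subexponential cost. Our contributions are as follows.

**(1)** We construct CGs $G_w$ and an algorithm, sound for all LWF CGs, that learns them with $3n^2$ tests (Section 3).

**(2)** We prove that every sound algorithm with an order independent skeleton needs $2^{\Omega(\sqrt n)}$ tests on $G_w$, even on a run in which no test errs. For DAGs we prove a gap between polynomial and $n^{\Omega(\log n)}$ (Section 4.1).

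**(3)** We convert any sound algorithm into an order independent one. On every graph on which the original uses at most $Q$ tests in every order, the new one uses $n^{O((n^2\log(nQ))^{1/3})}$ (Section 4.2).

## 2. Definitions and Concepts

An *LWF chain graph* $G$ on $V=\{1,\dots,n\}$ has directed and undirected edges and no partially directed cycle. Its *chain components* are the connected components of its undirected part, and $pa(C)$ is the set of parents of a component $C$. A set is *ancestral* if it contains all parents and undirected neighbors of its members. The smallest ancestral superset of $A$ is $An(A)$.

For ancestral $A$, the *moral graph* $G^A$ is obtained from the induced subgraph $G_A$ by joining any two parents of the same chain component and dropping directions. A set $S\subseteq V\setminus\{u,v\}$ *separates* $u$ and $v$ if it meets every $u$–$v$ path in $G^{An(S\cup\{u,v\})}$.

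A *complex* is an induced subgraph $a\to v_1-\cdots-v_r\leftarrow b$ with $r\ge1$. Two CGs have the same separations if and only if they have the same skeleton and complexes (Frydenberg, 1990). The *pattern* of $G$ is its skeleton with the arrows of the complexes directed.

A *test* is a triple $(u,v\mid S)$. A *table* $\tau$ assigns "independent" or "dependent" to every test. The table $\tau_G$ records the separations of $G$, and other tables model erroneous tests. Given a table and a set $A$, let $M(A)$ be the graph on $A$ that joins $u$ and $v$ when $(u,v\mid A\setminus\{u,v\})$ is dependent.

An *algorithm* $\mathcal A$ is deterministic. It reads entries of a table adaptively, without repetition, and returns a graph $\mathcal A(\tau)$. Permutations $\pi$ of $V$ act on tests, tables and graphs.

- $\mathcal A$ is *sound* if $\mathcal A(\tau_G)$ is the pattern of $G$ for every CG $G$.
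- $\mathcal A$ is *order independent* if $\mathcal A(\pi\tau)=\pi\mathcal A(\tau)$ for all $\pi$ and $\tau$. It has an *order independent skeleton* if the two sides always have the same skeleton.
- The *cost* of $\mathcal A$ on $G$ is the largest number of tests it makes on any of the tables $\pi\tau_G$.

We use four direct consequences of the definitions. In them, $A$ and $A'$ are ancestral.

**(F1)** If $A\subseteq A'$, then $G^A$ is a subgraph of $G^{A'}$. So $S$ separates $u$ and $v$ whenever it meets all $u$–$v$ paths in $G^A$ for some $A\supseteq S\cup\{u,v\}$. A separator $S$ remains one when a vertex of $An(S\cup\{u,v\})\setminus\{u,v\}$ is added.

**(F2)** For the table $\tau_G$ we have $M(A)=G^A$.

**(F3)** Suppose that a chain component $C\subseteq A$ has no children in $A$. Then every edge of $G^A$ meeting $C$ is an edge of $G$, and the vertices outside $C$ adjacent to $C$ form the clique $pa(C)$ of $G^A$.

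**(F4)** For nonadjacent $u,v$, let $T_{uv}$ be the set of $z$ such that $An(z)$ contains a chain component with both $u$ and $v$ as parents. The set $V\setminus T_{uv}$ is ancestral and contains $u,v$. If $u,v\in A$, they are adjacent in $G^A$ exactly when $A$ meets $T_{uv}$. Hence $V\setminus(T_{uv}\cup\{u,v\})$ is a separator that contains all others.

## 3. FC4LWF: a First-Choice Algorithm for Learning LWF CGs

In this section we describe graphs that are easy to learn if one may make arbitrary choices, and an algorithm that uses the variable order to make them.

Fix $w\ge3$. The *core* $P$ consists of disjoint *classes* of $w$ vertices each: $X$, $Y$, and $H_j,C_j,D_j,E_j,C'_j,D'_j,E'_j$ for $j=1,\dots,w$. There are no edges inside a class. For every $j$, the classes are joined completely according to
$$X-D_j-D'_j-H_j-E_j-E'_j-Y,\qquad X\to C_j\leftarrow H_j\to C'_j\leftarrow Y.$$
The vertices of the classes $C_j,C'_j$ are *colliders*. The other core vertices form one chain component $U$. Put $\Lambda=X\cup Y\cup\bigcup_jH_j$. The sets
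$$I_j=C_j\cup D_j\cup E_j,\qquad I'_j=C'_j\cup D'_j\cup E'_j$$
are the $j$th pair of *cells*.

Let $K$ consist of a new *mirror* vertex $\bar\lambda$ for each $\lambda\in\Lambda$ and new vertices $k_j,k'_j$ for each $j$. Let $\Lambda^*$ be $\Lambda$ together with its mirrors. Define an undirected graph $M_w$ on $V=P\cup K$ with the following edges.

- $P$ is a clique.
- Each vertex of $\Lambda^*$ is adjacent to every other vertex, except that $\lambda$ and $\bar\lambda$ are nonadjacent.
- $k_j$ is adjacent to $k'_j$ and to all of $I_j$, and $k'_j$ is adjacent to all of $I'_j$.

The chain graph $G_w$ consists of the core, the edges of $M_w$ inside $K$ (undirected), and the edges of $M_w$ between $P$ and $K$ (directed into $K$). It has $n=8w^2+6w$ vertices.

The set $K$ is a chain component with parent set $P$, so $M_w$ is the moral graph of $G_w$. A test involving a vertex of $K$ is therefore answered as in $M_w$. Every other test is answered as in the core.

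**Example 1 (Any choice works, but a choice is needed).** Let $B$ be a union of cells, and test a vertex of $X$ against a vertex of $Y$ given $B$. If $B$ contains both cells of some pair, moral edges join $X$ to $H_j$ and $H_j$ to $Y$. If it contains neither, an undirected path joins $X$ to $Y$.

If $B$ contains exactly one cell of each pair, the moral graph of $U\cup B$ minus $B$ has two components, one containing $X$ and one containing $Y$. When $I_j\subseteq B$, the classes $H_j,D'_j$ lie with $X$, and $E'_j$ lies with $Y$. When $I'_j\subseteq B$, the class $D_j$ lies with $X$, and $H_j,E_j$ lie with $Y$.

The graph $M_w$ gives no reason to prefer either cell of a pair. This use of independent local symmetries is in the spirit of Cai et al. (1992).

**Algorithm 1: FC4LWF**

*Input:* a table on the ordered set $V$. *Output:* a pattern.

1. Compute $M(V)$. If it is not isomorphic to some $M_w$, go to line 7.
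2. Read off $\Lambda^*$ and the pairs of cells. From each pair choose the cell that contains the earliest variable, and let $B$ be the union of these cells.
3. Test $(a,b\mid B)$ for all $a,b\in\Lambda^*$. Let $P$ consist of all cells and all vertices occurring in an independent pair.
4. Compute $M(P)$. Let $U$ be the set of its vertices whose neighborhood is not a clique, and compute $M(U)$.
5. Form $\hat G$ from the edges of $M(U)$, the edges of $M(P)$ between $U$ and $P\setminus U$, and the edges of $M(V)$ that meet $V\setminus P$. Direct edges between different parts in the order $U$, $P\setminus U$, $V\setminus P$. If $\hat G\not\cong G_w$, go to line 7.
6. Make the following tests. If every answer obtained so far agrees with $\tau_{\hat G}$, return the pattern of $\hat G$.
   - $(u,v\mid\emptyset)$ for all $u,v\in U$.
   - $(x,y\mid(P\setminus\{x,y\})\cup\{k\})$ for one $x\in X$, one $y\in Y$ and all $k\notin P$.
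   - $(p,p'\mid(U\setminus\{p,p'\})\cup\{c\})$ for each collider $c$ and one pair $p,p'$ of its parents.
7. Run any sound algorithm, for example PC4LWF.

**Theorem 1.** *Algorithm 1 is sound, and its cost on $G_w$ is at most $3n^2$.*

The correctness proof is in Appendix A.

**Computational Complexity Analysis of Algorithm 1.** Lines 1–6 make five sweeps over at most $\binom n2$ pairs, and at most $n$ further tests. This is at most $3n^2$ in total. Appendix A shows that line 7 is never reached on a relabeling of $G_w$.

## 4. Order Independent Algorithms

We first show that nothing like Algorithm 1 can be order independent, and then bound how large such a gap can be. The proofs are in Appendices B and C.

### 4.1 Lower Bounds for Order Independent Skeleton Recovery

**Theorem 2.** *Every sound algorithm with an order independent skeleton makes at least $2^{(w-1)/2}\ge2^{\sqrt n/10}$ tests on $\tau_{G_w}$, in every order of the variables.*

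Only a few errors of one kind are needed to expose a faster algorithm. If a sound algorithm makes $q<2^{(w-1)/2}$ tests on $\tau_{G_w}$, its skeleton is order dependent on a table obtained from $\tau_{M_w}$ by adding at most $2q$ false independences.

A superpolynomial gap also occurs in the original setting of Colombo and Maathuis (2014).

**Theorem 3.** *For all large $n$ there is a DAG on $n$ vertices on which some algorithm that is sound for DAGs has cost $O(n^4\log^2n)$, while every algorithm that is sound for DAGs and has an order independent skeleton has cost $n^{\Omega(\log n)}$.*

### 4.2 Making an Arbitrary Algorithm Order Independent

A direct way to remove order dependence from a sound algorithm $\mathcal A$ is to make each of its tests together with all symmetric copies. A test can have exponentially many copies. We instead replace its conditioning set by sets with few copies, one of which still reveals a missing edge.

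A *state* $\sigma$ consists of a set $N$ of vertex pairs and a set $T_e\subseteq V$ for each $e\in N$. It is *correct* for $G$ if the pairs in $N$ are nonadjacent and the sets $T_e$ are those of (F4). Put
$$W_\sigma(R)=V\setminus\bigcup\{T_e: e\in N,\ T_e\cap R=\emptyset\}.$$

The *predicted table* $\tau_\sigma$ is defined as follows. For a test $(a,b\mid S)$, let $R=S\cup\{a,b\}$. Take the complete graph on $W_\sigma(R)$ and delete each $e\in N$ with $T_e\cap R=\emptyset$. The prediction is "independent" if and only if $S$ meets every $a$–$b$ path of this graph.

For a permutation group $\Gamma$, let $\Gamma_F$ be the subgroup fixing every point of $F$, and let $\Gamma S=\bigcup_{\gamma\in\Gamma}\gamma S$.

Given $\sigma$ and a budget $q$, simulate $\mathcal A$ on $\tau_\sigma$ for at most $q$ tests. The simulation uses no real tests. Let $\mathcal S$ be the family of conditioning sets that it uses. If it halts with the pattern of some CG, add to $\mathcal S$ one separator for each nonadjacent pair of that CG. Let $\Gamma$ be the automorphism group of $\sigma$, and put
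$$\varepsilon=\frac1{n^2(q+n^2)},\qquad t=\left\lceil\big(n^2\ln(n/\varepsilon)\big)^{1/3}\right\rceil .$$
Let $\mathcal T(\sigma,q)$ consist of all tests whose conditioning set has the form
$$\big(\Gamma_F\,\gamma S\cap W_\sigma(\{x,y\})\big)\setminus E,\tag{1}$$
where $S\in\mathcal S$, $\gamma\in\Gamma$, $x,y\in V$, $|F|\le10t+2$ and $|E|\le t$.

The family $\mathcal T(\sigma,q)$ is $\Gamma$-invariant. We apply its definition only to one fixed representative of each isomorphism class of states, and transfer the family to the other states by relabeling. By invariance, the choice of relabeling does not matter. "The simulation" always means the one for the representative.

**Algorithm 2: the order independent version of $\mathcal A$**

*Input:* a table on $V$. *Output:* a pattern.

1. Set $N=\emptyset$ and $q=1$.
2. Make all tests in $\mathcal T(\sigma,q)$.
3. If some pair outside $N$ is reported independent, do the following and go to line 2.
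   - For each such report $(u,v\mid S)$, repeat $n$ times: add to $S$, simultaneously, every $z$ for which $(u,v\mid S\cup\{z\})$ is independent.
   - Add each such pair $\{u,v\}$ to $N$. Let $T_{uv}$ be the complement of the union of $\{u,v\}$ and all its resulting sets $S$.
4. If the simulation did not halt, double $q$ and go to line 2.
5. Return the pattern of the CGs with table $\tau_\sigma$, or the empty graph if there are none.

**Theorem 4.** *For every sound $\mathcal A$, Algorithm 2 is sound and order independent. If $\mathcal A$ has cost $Q$ on a CG with $n\ge3$ vertices, then Algorithm 2 has cost $n^{O((n^2\log(nQ))^{1/3})}$ on it.*

Table 1 collects the results.

| Setting | Order dependent cost | Order independent cost |
|---|---|---|
| the DAGs of Theorem 3 | $O(n^4\log^2n)$ | at least $n^{\Omega(\log n)}$ |
| the CGs $G_w$ | at most $3n^2$ | at least $2^{\sqrt n/10}$ |
| any CG, any sound algorithm | $n^{O(1)}$ | at most $2^{O(n^{2/3}\log^{4/3}n)}$ |

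*Table 1: The price of order independence, in numbers of tests.*

## 5. Discussion

Order independence can raise a polynomial cost to $2^{\Omega(n^{1/2})}$, and never has to raise it beyond $2^{n^{2/3+o(1)}}$. We have not determined the exact exponent between $1/2$ and $2/3$.

The bounds count tests only, and Algorithm 2 is not efficient in running time. The hard graphs are dense, so the results are consistent with the low price paid by stable PC-like algorithms at bounded degree.

The lower bounds concern deterministic algorithms that see only the accept or reject outcome of each test and tolerate arbitrary errors. This is the sense in which the stable skeleton is order independent. They do not cover methods that rank edges by a numerical strength (Cano et al., 2008). Nor do we claim that the erroneous tables in the proofs are likely under any particular sampling model.

## Appendix A. Correctness of Algorithm 1

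Theorem 1 follows from two lemmas and the count in Section 3.

**Lemma 5.** *On any relabeling of $G_w$, Algorithm 1 returns in line 6.*

*Proof.* In $M_w$, a vertex of $\Lambda^*$ has one non-neighbor, a cell vertex has $2w-1$, and each of $k_j,k'_j$ has more. The neighborhoods of the $k_j,k'_j$ then give the cells and their pairing. So line 2 is well defined.

By Example 1, $B$ separates each vertex of $\Lambda$ from the vertices of $X$ or from those of $Y$. A test in line 3 that involves a mirror is answered as in $M_w$, where a third vertex of $\Lambda^*$ is adjacent to both tested vertices. So line 3 finds $P$.

In the moral graph of the core, the neighborhood of a collider is its parent set, which is a clique. Each vertex of $U$ is adjacent to an entire class $D_j$, $D'_j$, $E_j$ or $E'_j$, and such a class contains no moral edge. So line 4 finds $U$. By (F2) and (F3), $\hat G$ is the true graph, and all checks succeed. ∎

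**Lemma 6.** *If Algorithm 1 returns in line 6 on $\tau_G$, then $G$ and $\hat G$ have the same pattern.*

*Proof.* Identify $\hat G$ with $G_w$. The set $P\setminus\{x,y\}$ separates $x$ and $y$ in $G$, and ceases to do so when any $k\in K$ is added. By (F1), $P$ is ancestral in $G$. The collider tests show in the same way that $U$ is ancestral. By (F2), $G$ and $G_w$ have the same moral graphs on $V$, on $P$ and on $U$.

*Edges meeting $K$.* Since $P$ is ancestral, $K$ contains a chain component $C$ of $G$ without children. By (F3), $pa(C)$ is a clique of $M_w$ that cuts $C$ off from all other vertices.

However, $M_w$ stays connected when a clique is deleted. Indeed, a vertex of each pair $\{\lambda,\bar\lambda\}$ survives. Two survivors from different pairs are adjacent, and every other vertex is adjacent to one of them. Hence $C=V\setminus pa(C)$, so $pa(C)\supseteq P$. Every vertex of $K$ has a non-neighbor in $P$, so $pa(C)=P$ and $C=K$. By (F3), the edges meeting $K$ are the same in $G$ and $G_w$, directions included.

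*Edges of $G_P$ meeting colliders.* The colliders are pairwise nonadjacent in $G^P$, and $U$ is ancestral. So each collider is a one-vertex chain component with no children in $P$. By (F3), it has the same parents in both graphs.

*Edges inside $U$.* The graph $G^U$ is bipartite. It stays connected when at most two vertices are deleted, because each class has $w\ge3$ vertices. Let $C$ be a chain component of $G_U$ without children in $U$. By (F3), $|pa(C)|\le2$, so $U=C\cup pa(C)$, and all edges of $G^U$ meeting $C$ belong to $G$. If $pa(C)=\{a,b\}$, this set is ancestral, and the dependence of $(a,b\mid\emptyset)$ shows that $a$ and $b$ are adjacent in $G$. Thus the skeleton of $G_U$ equals $G^U$. In particular $G_U$ has no complex.

The skeletons of $G$ and $G_w$ therefore agree. Neither graph has a complex inside $U$. Outside $U$ they have the same chain components with the same incoming arrows, so all their complexes agree. ∎

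## Appendix B. Proof of Theorems in Section 4.1

The first lemma adapts the random-permutation argument used for certificates of transitive Boolean functions (see Lovász and Young, 2002). Korhonen et al. (2024) also use random relabeling to bound numbers of independence tests.

**Lemma 7.** *Let $\Gamma$ be a permutation group, $\tau_0$ a $\Gamma$-invariant table, and $G$ a CG whose skeleton is not $\Gamma$-invariant. Suppose that every test on which $\tau_G$ and $\tau_0$ differ has at least $m$ images under $\Gamma$. If $\mathcal A$ finds the skeleton of $G$ from $\tau_G$ with $q<\sqrt{m/2}$ tests, then its skeleton is order dependent.*

*Proof.* Let $\mathcal Q$ be the set of tests made on $\tau_G$, and choose $\gamma\in\Gamma$ uniformly. A *conflict* is a pair $\alpha,\beta\in\mathcal Q$ with $\gamma\beta=\alpha$ and $\tau_G(\alpha)\ne\tau_G(\beta)$. In a conflict $\tau_0(\alpha)=\tau_0(\beta)$, so $\tau_G$ differs from $\tau_0$ on one of the two tests. Their common orbit then has size at least $m$. Hence a conflict occurs with probability at most $q^2/m<1/2$.

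The permutations preserving the skeleton of $G$ form a proper subgroup, which has probability at most $1/2$. Fix a $\gamma$ that changes the skeleton and has no conflict. Let $\tau$ agree with $\tau_G$ on $\mathcal Q$, with $\gamma\tau_G$ on $\gamma\mathcal Q$, and with $\tau_0$ elsewhere.

Both $\tau$ and $\gamma^{-1}\tau$ agree with $\tau_G$ on $\mathcal Q$. So $\mathcal A(\tau)$ has the skeleton of $G$, while $\gamma\mathcal A(\gamma^{-1}\tau)$ has the different skeleton of $\gamma G$. ∎

**Lemma 8.** *If $S\subseteq P$ separates two core vertices $u,v$ in $G_w$, then $S$ has at least $2^w$ images under the automorphism group of $M_w$.*

*Proof.* The following are automorphisms of $M_w$: exchanging one $\lambda$ with $\bar\lambda$; permuting one cell; and exchanging $I_j\cup\{k_j\}$ with $I'_j\cup\{k'_j\}$.

If $|S\cap\Lambda|\ge w$, automorphisms of the first kind give at least $2^w$ images. If $w\le|S\cap I|\le2w$ for some cell $I$, those of the second kind give at least $\binom{3w}{w}\ge2^w$ images.

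We may therefore assume that each of $X,Y,H_j$ has a vertex outside $S$, and that each cell $I$ is *light* ($|S\cap I|<w$) or *heavy* ($|S\cap I|>2w$). Every class of a light cell has a vertex outside $S$. Every class of a heavy cell meets $S$.

Consider the moral graph of $An(S\cup\{u,v\})\supseteq U$, with $S$ deleted.

- If $I_j$ is heavy, the remaining vertices of $X\cup H_j$ form a clique.
- If $I'_j$ is heavy, those of $H_j\cup Y$ form a clique.
- If both are light, those of $X\cup H_j\cup Y$ are connected through $D_j,D'_j,E_j,E'_j$.

So each $H_j\setminus S$ is connected to $X\setminus S$ or to $Y\setminus S$. If some pair consisted of two light or two heavy cells, all of $\Lambda\setminus S$ would lie in one component. Each of $u,v$ belongs to $\Lambda$ or is adjacent to a whole class in $\Lambda$. They would then be connected, a contradiction.

Thus every pair has one light and one heavy cell, and automorphisms of the third kind give $2^w$ images. ∎

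**Proof of Theorem 2.** The tables of $G_w$ and $M_w$ agree on tests involving $K$. All other tests are dependent in $M_w$, because $P$ is a clique. So the tables differ exactly on the separations in Lemma 8.

Exchanging $\lambda$ and $\bar\lambda$ changes the skeleton of $G_w$, because $\bar\lambda$ has degree $n-2$ and $\lambda$ has smaller degree. Apply Lemma 7 with $\tau_0=\tau_{M_w}$ and $m=2^w$. The table $\tau$ in its proof differs from $\tau_{M_w}$ only by at most $2q$ added independences. The argument holds for every labeling. Finally, $w\ge3$ gives $n\le10w^2$ and $(w-1)/2\ge w/3\ge\sqrt n/10$. ∎

**Proof of Theorem 3.** Let $s=\lfloor\log_2n\rfloor$. Partition $V$ into $V_1,V_2,V_3$ with $|V_1|=|V_3|=s$. Take a complete DAG in which $V_1$ precedes $V_2$ and $V_2$ precedes $V_3$, and delete the edges inside $V_2$. Its separations are the tests $(u,v\mid S)$ with $u,v\in V_2$ and $V_1\subseteq S\subseteq V_1\cup V_2$.

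Each such $S$ has at least $\binom ns$ images under the symmetric group. Lemma 7, with the all-dependent table as $\tau_0$, gives the lower bound $(\binom ns/2)^{1/2}=n^{\Omega(\log n)}$.

For the upper bound we use a standard universal family (cf. Naor et al., 1995). A uniformly random set contains one given $s$-set and avoids another, disjoint one with probability $4^{-s}$. By a union bound, some family of $\lceil2s4^s\ln n\rceil$ sets has such a member for every pair of disjoint $s$-sets. Test all pairs $u,v$ given each member minus $\{u,v\}$, and take the first independence $(u,v\mid S)$.

Define $V_1$ as the set of vertices whose removal from $S$ destroys this independence, $V_3$ as the set of those whose addition destroys it, and $V_2$ as the rest. Check the following.

- $|V_1|=|V_3|=s$.
- $(a,b\mid(V_1\cup V_2)\setminus\{a,b\})$ is independent for all $a,b\in V_2$.
- For the pair $u,v$, adding any vertex of $V_3$ destroys this last independence.

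If any step fails, run the PC algorithm (Spirtes et al., 2000). On relabelings of our DAG no step fails.

Suppose an arbitrary DAG passes the checks. By (F1) and (F2), $V_1\cup V_2$ is ancestral and each of its vertices has at most one parent in $V_2$. A nonadjacent pair inside $V_1\cup V_2$ is separated by the parents of one of its members, hence by a subset of $V_1$ together with at most one more vertex.

Any other nonadjacent pair is separated by the remaining predecessors of its later member, in a topological order listing $V_3$ last. This separator is $V_1\cup V_2$ together with a subset of $V_3$, minus the pair.

Trying all these sets takes $O(2^sn^3)$ tests and yields the skeleton, with a separator for each nonadjacent pair. An unshielded triple is a complex exactly when its middle vertex lies outside the separator of its ends. The total cost is $O(n^4\log^2n)$. ∎

## Appendix C. Correctness of Algorithm 2

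The first lemma builds on the familiar fact that a vertex whose addition destroys a separation is not an ancestor of the variables involved (cf. Ma et al., 2008; Shiragur et al., 2024).

**Lemma 9.** *On $\tau_G$, the iteration in line 3 turns any separator $S$ of $u,v$ into $V\setminus(T_{uv}\cup\{u,v\})$.*

*Proof.* Let $S'$ be the result of one round. We show that $S'\cup\{u,v\}$ is ancestral. It contains $A=An(S\cup\{u,v\})$ by (F1).

Let $z\in S'$ and $z'\in An(z)\setminus A$. Put $A'=An(A\cup\{z'\})$, and let $C$ be the chain component of $z'$. Then $C$ has no children in $A'$, it contains neither $u$ nor $v$, and $z\notin A'\setminus C$. By (F3), a $u$–$v$ path in $G^{A'}$ avoiding $S$ can be shortened to avoid $C$. It then avoids $S\cup\{z\}$ and lies in $G^{An(A\cup\{z\})}$, contradicting $z\in S'$. So there is no such path, and $z'\in S'$.

By (F4), $S'$ avoids $T_{uv}$, so it is again a separator. Suppose that $S'\cup\{u,v\}\ne V\setminus T_{uv}$. Choose a chain component $C$ in the difference whose parents all lie in $S'\cup\{u,v\}$. At most one of $u,v$ is a parent of $C$. So $S'\cup\{z\}$ is a separator for each $z\in C$, and the next round enlarges the set. Hence $n$ rounds suffice. ∎

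**Lemma 10.** *Let $\sigma$ be correct for $G$. If $\tau_\sigma$ and $\tau_G$ differ on $(a,b\mid S)$, then $S$ separates some pair outside $N$ in $G$.*

*Proof.* Put $R=S\cup\{a,b\}$ and $W=W_\sigma(R)$. By (F4), $W$ is ancestral and $G^W$ is a subgraph of the graph defining the prediction. So predicted independences are true. It follows that $S$ separates $a,b$ in $G$, while the prediction is "dependent".

Consider ancestral sets $A\supseteq R$ with a two-coloring of $A\setminus S$ in which $a,b$ have different colors and no edge of $G^A$ joins different colors. The set $An(R)$ has such a coloring. Choose $A$ maximal. Every bichromatic pair $e$ is separated by $S$ and has $T_e\cap A=\emptyset$.

Let $z\notin A$. Then $An(z)$ contains a chain component $C$ outside $A$ with $pa(C)\subseteq A$. This component has parents of both colors, since otherwise the coloring would extend to $A\cup C$. So $z\in T_e$ for some bichromatic $e$.

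If all bichromatic pairs were in $N$, we would have $W\subseteq A$, and the graph defining the prediction would have no bichromatic edge. The prediction would then be "independent", a contradiction. ∎

The next lemma is the main step. It turns a set that often separates after a random symmetry into a separator with few symmetric copies. Its last part is a random contraction argument of the kind used for hedge connectivity by Ghaffari et al. (2017). Here the samples come from a group action and are not independent.

**Lemma 11.** *Let $G$ be a CG on a set $U$, where $|U|\le n$ and $n\ge3$. Let a finite group $\Gamma$ act on $U$ and fix $x$ and $y$. Suppose that $\gamma S$ separates $x$ and $y$ for at least a fraction $\varepsilon>0$ of the $\gamma\in\Gamma$. Put $t=\lceil(n^2\ln(n/\varepsilon))^{1/3}\rceil$.*

*Then there are $\gamma\in\Gamma$ and sets $F,E$ with $|F|\le10t$ and $|E|\le t$ such that $\Gamma_F\gamma S\setminus E$ separates a pair $\{u,v\}$. Either this pair is $\{x,y\}$, or $T_{uv}$ is nonempty and contains neither $x$ nor $y$.*

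*Proof.* **Step 1: fixing points.** Let $s=\lceil(4n/t)\ln(n/\varepsilon)\rceil$. Start with $F=\emptyset$. While adding at most $s$ points to $F$ can lower $|\Gamma_FS|$ by more than $t/2$, add them. This happens at most $2n/t$ times, so
$$|F|\le\frac{2ns}t\le\frac{8n^2\ln(n/\varepsilon)}{t^2}+\frac{2n}t\le10t.$$

In some coset $\gamma_0\Gamma_F$, at least a fraction $\varepsilon$ of the elements give separators. Replace $(S,F)$ by $(\gamma_0S,\gamma_0F)$, and put $\Delta=\Gamma_F$ and $\hat S=\Delta S$. Then $\gamma S$ separates $x,y$ for at least a fraction $\varepsilon$ of the $\gamma\in\Delta$, and
$$|\Delta_{F'}S|\ge|\hat S|-t/2\quad\text{whenever }|F'|\le s.\tag{2}$$

**Step 2: an auxiliary graph.** Let $Z=U\setminus\hat S$, so that $x,y\in Z$. A *piece* is a connected component of the undirected part of $G_Z$. For each piece that has a parent in $Z$, choose one arrow from $Z$ into it. For $R\subseteq\hat S$, let $J(R)$ be the undirected graph on $Z$ with the following edges:

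- the undirected edges of $G_Z$ and the chosen arrows;
- an edge between any two parents in $Z$ of a chain component contained in $An(R\cup\{x,y\})$.

We claim that *if $R$ separates $x$ and $y$, they lie in different components of $J(R)$.* Put $A=An(R\cup\{x,y\})$. An $x$–$y$ path of $J(R)$ inside $A$ would be a path of $G^A$ avoiding $R$. If the path leaves $A$, consider a maximal stretch outside $A$. It uses only edges of the first kind, and arrows point into it at both ends. So two different chosen arrows point into the same piece, which is impossible.

**Step 3: cuts give separators.** Take any two-coloring of $Z$ that is constant on the components of $J(\emptyset)$. Call a chain component *mixed* if it has parents of both colors. No mixed component lies in $An(\{x,y\})$.

If an ancestral set $A$ contains no mixed component, then no edge of $G^A$ joins different colors. This is clear for undirected and moral edges. For an arrow $p\to z$ within $Z\cap A$, the chosen arrow into the piece of $z$ has a tail $p'$ of the same color as $z$. Since $p$ and $p'$ are parents of the same unmixed component, they have the same color. By (F1), $A\cap\hat S$ therefore separates any two vertices of $A$ of different colors.

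If $x,y$ lie in different components of $J(\hat S)$, color the component of $x$ against the rest and take $A=An(\hat S\cup\{x,y\})$. Then $\hat S$ separates $x,y$, and we are done. Assume from now on that they lie in the same component.

For a coloring as above, let $E$ be the set of $c\in\hat S$ such that $An(c)$ contains a mixed component. Suppose that $E\ne\emptyset$. Choose a mixed component $C$ such that $An(C)$ contains no other, and let $u,v$ be parents of $C$ of different colors. The set $A=An((\hat S\setminus E)\cup\{u,v\})$ contains no mixed component, so $A\cap\hat S=\hat S\setminus E$ separates $u,v$. Moreover $C\subseteq T_{uv}$ and $x,y\notin T_{uv}$.

So we are done if some coloring has $1\le|E|\le t$. Suppose, for a contradiction, that every nonempty $E$ has $|E|>t$.

**Step 4: random contraction.** Let $k(R)$ be the number of components of $J(R)$ minus that of $J(\hat S)$. At least $k(R)$ components of $J(R)$ are not components of $J(\hat S)$. Coloring one of them against the rest gives a nonempty $E$. So for each of them, there are more than $t$ vertices $c\in\hat S$ such that $J(R\cup\{c\})$ has an edge leaving it.

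Choose $\gamma\in\Delta$ uniformly. Independently of $\gamma$, choose $b_1,\dots,b_s\in S$ as follows. Given $b_1,\dots,b_{i-1}$, let $\Delta'$ be their pointwise stabilizer in $\Delta$. Pick $z$ uniformly from $\Delta'S$, and let $b_i$ be a point of $S$ in the $\Delta'$-orbit of $z$. Put $R_i=\{\gamma b_1,\dots,\gamma b_i\}$.

Condition on $b_j$ and $\gamma b_j$ for all $j<i$. Then $\gamma$ is uniform on a coset $g\Delta'$. Given also $z$, the point $\gamma b_i$ is uniform on $g\Delta'z$. Averaging over $z$, it is uniform on $g\Delta'S$. By (2), this subset of $\hat S$ omits at most $t/2$ points.

Each component counted above thus gains an outgoing edge with probability at least $t/(2n)$. If $m$ components gain one, the number of components falls by at least $m/2$. Consequently
$$\mathbb E\,k(R_s)\le k(\emptyset)\Big(1-\frac t{4n}\Big)^s<n\,e^{-ts/(4n)}\le\varepsilon .$$
But whenever $\gamma S$ separates $x,y$, Step 2 gives $k(R_s)\ge k(\gamma S)\ge1$. This event has probability at least $\varepsilon$, a contradiction. ∎

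**Lemma 12.** *Let $\sigma$ be correct for $G$, and suppose that some nonadjacent pair of $G$ lies outside $N$. Suppose also that the simulation halts or that $q$ is at least the cost of $\mathcal A$ on $G$. Then $\mathcal T(\sigma,q)$ contains a separation in $G$ of a pair outside $N$.*

*Proof.* Relabel so that $\sigma$ is the representative of its class. For each $\gamma\in\Gamma$, the state is correct for $\gamma^{-1}G$.

We claim that some $S\in\mathcal S$ separates a pair outside $N$ in $\gamma^{-1}G$. If a simulated answer is wrong for $\gamma^{-1}G$, this follows from Lemma 10. Otherwise the simulation follows the run of $\mathcal A$ on that graph. It then halts with its pattern, and one of the added separators does the job.

So for each $\gamma$, some $\gamma S$ with $S\in\mathcal S$ separates a pair outside $N$ in $G$. Since $|\mathcal S|\le q+n^2$, one set $S$ and one pair $\{x,y\}\notin N$ work for at least a fraction $\varepsilon$ of $\Gamma$. They therefore work for at least that fraction of some coset $\Gamma_{\{x,y\}}\gamma_0$.

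The set $U=W_\sigma(\{x,y\})$ is ancestral and invariant under $\Gamma_{\{x,y\}}$. By (F1), intersecting a separator of $x,y$ with $U$ leaves a separator. Apply Lemma 11 to $G_U$, the group $\Gamma_{\{x,y\}}$ and the set $\gamma_0S\cap U$. After adding $x,y$ to $F$, we obtain a set of the form (1). It separates a pair $\{u,v\}$ in $G_U$, and hence in $G$.

Either this pair is $\{x,y\}$, or $T_{uv}$ meets $U$ and avoids $x,y$. In the second case $\{u,v\}\notin N$, by the definition of $U$. ∎

**Proof of Theorem 4.** Every line of Algorithm 2 commutes with relabeling, on every table. So the algorithm is order independent. It terminates because $N$ grows fewer than $n^2$ times, and the simulation halts once $q\ge n^22^n$.

On $\tau_G$, the state is always correct by Lemma 9. If line 5 is reached, Lemma 12 shows that $N$ contains all nonadjacent pairs. Lemma 10 then gives $\tau_\sigma=\tau_G$, so the algorithm is sound.

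Suppose that $q\ge Q$. If a nonadjacent pair is missing from $N$, line 2 finds one by Lemma 12. Otherwise $\tau_\sigma=\tau_G$, and the simulation halts. Thus $q$ never exceeds $2Q$, and line 2 is executed $O(n^2+\log Q)$ times.

Writing $F'=\gamma^{-1}F$, we have $\Gamma_F\gamma S=\gamma\Gamma_{F'}S$. This set is determined by $S$, by $F'$ and by the restriction of $\gamma$ to $F'$. So $|\mathcal T(\sigma,q)|\le(q+n^2)\,n^{O(t)}$, and line 3 multiplies the count by at most $O(n^2)$. Finally $t=O((n^2\log(nQ))^{1/3})$, and the factor $q+n^2$ is absorbed because $Q\le n^22^n$. ∎
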